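\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Kk}{\mathcal K}
\newcommand{\Ww}{\mathcal W}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pp}{\mathsf p}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bnu}{\bar\nu}
\newcommand{\Lap}{\Delta_{\bar\nu}}
\DeclareMathOperator{\dv}{div}

\title{Feature learning for the training of two-layer neural networks\\ beyond the two-timescale limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
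We consider gradient flow on a two-layer neural network whose outer weights carry a small penalty $\lambda$. Barboni, Peyr\'e and Vialard showed that, as $\lambda\to0$, the feature distribution follows a \emph{weighted ultra-fast diffusion} on bounded time intervals. Their theorem takes the width, the sample size and the ratio $\eta$ of the two learning rates to be infinite, and it assumes a regularity bound along the training trajectories. We remove these four requirements for smooth positive densities and a large class of feature maps, Gaussian ones included. The outer layer is fitted once, at initialization. For every $\eta$ above a threshold \emph{independent of $\lambda$}, a network with $M\gg\lambda^{-2}$ neurons and $N\gg\lambda^{-1}$ samples then follows a \emph{viscous ultra-fast diffusion}, uniformly over all times. We prove that this equation has global smooth solutions, which converge exponentially to the teacher distribution and stay within $O(1/\eta)$ of the ultra-fast diffusion. In one dimension every $\eta>0$ is allowed.
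\end{abstract}

\section{Introduction}

A two-layer neural network adapts to its data by moving its hidden units. In the \emph{mean-field} scaling, this motion is a gradient flow over the distribution of the weights~\cite{CB,MMN}. The objective is not geodesically convex. When training is noiseless and starts far from the optimum, few results say where the features go and how fast they get there.

Barboni, Peyr\'e and Vialard~\cite{BPV} found a regime with an explicit answer. If the outer layer is optimized exactly at every instant and its regularization vanishes, the features obey a nonlinear diffusion, which drives them to the teacher distribution at a linear rate. The passage to this limit is proved in~\cite{BPV} under an a priori bound on the regularized trajectories, and relaxing or verifying that bound is left as an open problem. The link with gradient flow on both layers is formal there. In this paper we work directly with gradient flow on both layers of a finite network, trained on finitely many samples.

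\subsection{Two-layer neural networks and the timescale parameter}

The parameter space $\Om$ is a smooth, compact, connected $n$-dimensional submanifold of a Euclidean space, without boundary. Flat tori and spheres are examples. We are given a data distribution $\rho$ and a feature map $\phi\in L^2(\rho,C^{1,1}(\Om))$, and we set
\[
\Phi\star\nu=\int_\Om\phi(\om,\cdot)\dd\nu(\om),\qquad
\Phi^\top\alpha=\int\phi(\cdot,x)\alpha(x)\dd\rho(x).
\]
The reproducing kernel Hilbert space $\Hh$ is the image of $L^2(\rho)$ under $\Phi^\top$, with the quotient norm. The target is $Y=\Phi\star\bnu$ for a positive \emph{teacher measure} $\bnu$ of mass $\bar m$. The \emph{teacher distribution} is $\bar\mu=\bnu/\bar m$.

\paragraph{Networks and data}
Neurons are indexed by a probability space $(Z,\pp)$, and a network is a map $\theta=(\om,u):Z\to\Om\times\RR$. At width $M$, the measure $\pp$ is uniform on $\{1,\dots,M\}$ and the initial features $\om_0(i)$ are i.i.d.\ with law $\mu_0$. By $M=\infty$ we mean that $\om_0$ has law $\mu_0$ under $\pp$. The training distribution $\hat\rho$ is the empirical measure of $N$ i.i.d.\ samples of $\rho$, independent of the initial features. By $N=\infty$ we mean $\hat\rho=\rho$. The operator $\hat\Phi^\top$ is $\Phi^\top$ with $\hat\rho$ in place of $\rho$.

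For $\lambda>0$ and $r>1$, the output and the regularized risk, divided by $\lambda$, are
\[
F_\theta=\int u\,\phi(\om,\cdot)\dd\pp,\qquad
E(\theta)=\frac1{2\lambda}\|Y-F_\theta\|^2_{L^2(\hat\rho)}+\int f(u)\dd\pp,\qquad f(u)=\frac{|u|^r}{r-1}.
\]

\paragraph{Training with gradient flow}
The outer weights are trained $\eta$ times faster than the features, where $\eta\in(0,\infty]$. We write $\eps=1/\eta$ throughout. The gradient flow of $E$ is
\begin{equation}\label{eq:flow}
\dot\om=u\,\nabla h(\om),\qquad \eps\dot u=h(\om)-f'(u),\qquad\text{where}\quad
h=\hat\Phi^\top\alpha,\quad \alpha=\frac{Y-F_\theta}{\lambda}.
\end{equation}
As in the two-timescale experiments of~\cite[Sec.~6.1]{BPV}, we always take $u_0$ to be the minimizer of $E(\om_0,\cdot)$. Equivalently, $f'(u_0)=h_0(\om_0)$. The \emph{feature distribution} is $\hat\mu_t=(\om_t)_\#\pp$.

For $\eps=0$, the second equation says that $u_t$ minimizes $E(\om_t,\cdot)$ at all times. This is the \emph{Variable Projection (VarPro)} flow, and the case analysed in~\cite{BPV} is $\eta=M=N=\infty$.

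Our statements apply to every solution of~\eqref{eq:flow} whose outer weights are bounded on bounded time intervals, with a bound that may depend on $\lambda$. Such solutions satisfy
\begin{equation}\label{eq:dissipation}
E(\theta_t)+\int_0^t\!\!\int\big(|\dot\om|^2+\eps\dot u^2\big)\dd\pp\dd s=E(\theta_0).
\end{equation}
This is the chain rule if $\eps>0$ and the envelope theorem if $\eps=0$. At finite width, Peano's theorem and~\eqref{eq:dissipation} give global solutions. For the mean-field VarPro flow, see~\cite[Sec.~4.1]{BPV}.

\paragraph{Vanishing regularization and viscous ultra-fast diffusion}
Formally, when $\lambda\to0$ the network fits the teacher exactly. If $\mu$ is the limiting feature distribution, a neuron at $\om$ then carries the weight $U(\om)$, where $U=\bnu/\mu$. The function $h$ becomes a Lagrange multiplier $g$. Substituting in~\eqref{eq:flow} gives
\begin{equation}\label{eq:pde}
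\partial_t\mu+\dv(\bnu\nabla g)=0,\qquad
g-\frac\eps\mu\dv\Big(\frac{\bnu^2}{\mu}\nabla g\Big)=f'\Big(\frac{\bnu}\mu\Big).
\end{equation}
We denote by $\mu^\eps_t$ the solution starting from $\mu_0$. For $\eps=0$ this is the weighted ultra-fast diffusion $\partial_t\mu=-\dv(\mu\nabla(\bnu/\mu)^r)$ studied in~\cite{IPS}. For $\eps>0$ we call it the \emph{viscous ultra-fast diffusion}.

\subsection{Contributions and related works}

\paragraph{Contributions}
The theorem of~\cite[Sec.~5.2]{BPV} states that $\sup_{t\le T}\Ww_2(\hat\mu_t,\mu^0_t)\to0$ when $\eta=M=N=\infty$ and $r\le2$. Its main hypothesis is
\begin{equation}\label{eq:apriori}
\sup_{\lambda>0}\ \sup_{t\le T}\ \big\|f'(\mathrm d\bnu/\mathrm d\hat\mu_t)\big\|_\Hh<\infty .
\end{equation}
We strengthen it in three ways.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, makes no assumption on any trajectory. It covers $r\ge2$, smooth positive densities and the feature maps of Assumption~\ref{ass:features}. It gives $\sup_{t\ge0}\Ww_2(\hat\mu_t,\mu^{1/\eta}_t)\to0$ for all $\eta\in[\eta_0,\infty]$, as soon as $\lambda^2M\to\infty$ and $\lambda N\to\infty$. The teacher distribution is therefore recovered at a \emph{fixed, finite} ratio of learning rates.
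\item Theorem~\ref{thm:pde} provides global smooth solutions of~\eqref{eq:pde} for small $\eps$, and for every $\eps$ if $n=1$. They converge to $\bar\mu$ at a linear rate, however far $\mu_0$ is from $\bar\mu$.
\item In the full generality of~\cite{BPV}, Theorem~\ref{thm:varpro} weakens~\eqref{eq:apriori} and yields the rate $o(\sqrt\lambda)$. A stronger condition, on the limit alone, yields $O(\lambda)$ for every $r>1$. Remark~\ref{rem:counter} shows that~\eqref{eq:apriori} cannot simply be deleted.
\end{itemize}

\paragraph{Two-timescale learning and small weight decay}
A separation of timescales is exploited in~\cite{MB} for a univariate model and in~\cite{TS,WMC} for noisy mean-field dynamics. Boursier, Pesme and Dragomir~\cite{BPD} show that gradient flow with vanishing weight decay becomes a gradient flow of the penalty on a manifold of minimizers. Equation~\eqref{eq:pde} has the same interpretation. Their proof is finite-dimensional and uses a spectral gap in the normal directions. No such gap is available uniformly in $M$ and $N$, because the limiting feature operator is compact.

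\paragraph{Gradient flows of kernel discrepancies}
Regularized divergences close to the VarPro risk are studied in~\cite{DrMMD,SNRS}. Chizat, Colombo, Colombo and Fern\'andez-Real~\cite{CCCF} obtain rates for unregularized flows without assumptions on the trajectory. Their results are global for the Coulomb kernel. For smoother Riesz kernels and for ReLU networks they require a small initial discrepancy.

\paragraph{Stability estimates}
We compare the network with a smooth solution of the limit equation. This is the principle of the modulated energy method~\cite{Brenier}, applied to penalized particle schemes in~\cite{GMN}. The particles are coupled as in~\cite{Sznitman}. The favourable sign of the interaction term in shallow networks is used in~\cite{CRBV,GB} to control finite-width fluctuations. Here that term has size $1/\lambda$, and its dissipation supplies the regularity of $h$ which~\eqref{eq:apriori} was needed for. The two rates of Theorem~\ref{thm:varpro} mirror the classical rates of Tikhonov regularization~\cite{EHN}. Finally, the elliptic equation for $g$ in~\eqref{eq:pde} resembles Brinkman's law in models of tissue growth~\cite{PV}, with coefficients that depend on the solution.

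\subsection{Mathematical preliminaries and notations}

Measures are identified with their densities. An unadorned $\|\cdot\|$ is the norm of $L^2(\pp)$ or of $L^2(\hat\rho)$, and $\|(\om,u)\|_\eps^2=\|\om\|^2+\eps\|u\|^2$. Distances on $\Om$, including those defining the Wasserstein distances $\Ww_p$, are measured in the ambient space. For $w\in C^{1,1}(\Om)$,
\begin{equation}\label{eq:taylor}
|w(\om)-w(\xi)|\le C\|w\|_{C^{1,1}}|\om-\xi|,\qquad
|w(\om)-w(\xi)-\nabla w(\xi)\cdot(\om-\xi)|\le C\|w\|_{C^{1,1}}|\om-\xi|^2 .
\end{equation}
We have $\|\hat\Phi^\top\beta\|_{C^{1,1}}\le\|\phi\|_{L^2(\hat\rho,C^{1,1})}\|\beta\|$. We write $\Phi_{\bnu}\psi=\Phi\star(\psi\bnu)$ and $\Kk=\Phi^\top\Phi_{\bnu}$.

For $w\in\Hh$, let $Bw$ be the solution of $\Phi^\top\beta=w$ of minimal norm. If $\bnu$ has full support, the orthogonal complement of $\Phi_{\bnu}(C^\infty)$ in $L^2(\rho)$ is $\ker\Phi^\top$. Hence
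\begin{equation}\label{eq:dense}
Bw\in\overline{\Phi_{\bnu}(C^\infty)} .
\end{equation}

Constants $C,c>0$ never depend on $\lambda$, $M$ or $N$. The symbols $o_\PP$ and $O_\PP$ refer to the sampling of features and data. We use that $\EE\,\Ww_2(\hat\mu_0,\mu_0)\le CM^{-c}$, which holds because $\Om$ is compact~\cite[Thm.~1]{FG}.

\section{Stability of gradient flow}\label{sec:stability}

In this section $\Om$ may also be a compact convex domain, since only~\eqref{eq:taylor} is used. We fix a solution of~\eqref{eq:flow} on $[0,T]$ and a compact interval $I\subset(0,\infty)$.

\subsection{Comparison with approximate solutions}

A \emph{comparison trajectory} consists of features $\xi_t$ with $\xi_0=\om_0$, outer weights $b_t$ with values in $I$, and a dual variable $\beta\in L^2(0,T;L^2(\hat\rho))$. We require $\xi$, and also $b$ if $\eps>0$, to be absolutely continuous in time. With $\tilde h=\hat\Phi^\top\beta$, its defects in~\eqref{eq:flow} are
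\[
d_1=\dot\xi-b\nabla\tilde h(\xi),\qquad d_2=\eps\dot b-\tilde h(\xi)+f'(b),\qquad R=Y-F_{(\xi,b)}-\lambda\beta .
\]
We set
\[
D=\eps\|u_0-b_0\|^2+\int_0^T\Big(\|d_1\|^2+\|d_2\|^2+\frac{\|R\|^2}\lambda\Big)\dd t,\qquad
e=h-\tilde h,\qquad \Gamma=(u-b)\big(f'(u)-f'(b)\big).
\]
Since $F_\theta-F_{(\xi,b)}=R-\lambda(\alpha-\beta)$, we have
\begin{equation}\label{eq:sign}
\int\big(u\,e(\om)-b\,e(\xi)\big)\dd\pp=\langle\alpha-\beta,R-\lambda(\alpha-\beta)\rangle
\le-\frac\lambda2\|\alpha-\beta\|^2+\frac{\|R\|^2}{2\lambda}.
\end{equation}

The quotient $\Gamma/(u-b)^2$ extends to a positive continuous function on $\RR\times I$, of order $|u|^{r-2}$ at infinity. This leads to two cases.
\begin{itemize}
\item If $r\ge2$, or if $|u|$ is bounded, then $\Gamma\ge c(u-b)^2$. We set $q=2$.
\item Otherwise $\Gamma\ge c\min(|u-b|^2,|u-b|^r)$. We set $q=r/(r-1)$ and assume that $|d_2|$ is bounded.
\end{itemize}
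Constants in this section may depend on $\Om$, $r$, $I$ and on the bound just assumed, if any. In both cases, Young's inequality gives
\begin{equation}\label{eq:young}
|u-b|\,y\le\tfrac14\Gamma+C(y^2+y^q)\qquad\text{for all }y\ge0 .
\end{equation}

\begin{lem}[Stability]\label{lem:stab}
Let $L_t=\|h_t\|_{C^{1,1}}+\|\tilde h_t\|_{C^{1,1}}$. For $t\le T$, and with $C$ independent of $\eps$ and $T$,
\begin{equation}\label{eq:stab}
\|\theta_t-(\xi_t,b_t)\|_\eps^2+\int_0^t\Big(\int\Gamma\dd\pp+\lambda\|\alpha-\beta\|^2\Big)\dd s
\le CD\exp\Big(C\int_0^t(1+L_s^q)\dd s\Big).
\end{equation}
\end{lem}

\begin{proof}
Write $\delta\om=\om-\xi$ and $\delta u=u-b$. For each neuron,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\big(|\delta\om|^2+\eps\,\delta u^2\big)+\Gamma=A_1-A_2-\delta\om\cdot d_1-\delta u\,d_2,
\]
where $A_1=u\nabla h(\om)\cdot\delta\om+h(\om)\delta u$ and $A_2=b\nabla\tilde h(\xi)\cdot\delta\om+\tilde h(\xi)\delta u$. This identity also holds when $\eps=0$. Rearranging,
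\begin{align*}
A_1&=u\,h(\om)-b\,h(\xi)+\delta u\,\nabla h(\om)\cdot\delta\om+b\big[h(\xi)-h(\om)+\nabla h(\om)\cdot\delta\om\big],\\
A_2&=u\,\tilde h(\om)-b\,\tilde h(\xi)-\delta u\big[\tilde h(\om)-\tilde h(\xi)\big]-b\big[\tilde h(\om)-\tilde h(\xi)-\nabla\tilde h(\xi)\cdot\delta\om\big].
\end{align*}
By~\eqref{eq:taylor},
\[
A_1-A_2\le u\,e(\om)-b\,e(\xi)+CL\big(|\delta u||\delta\om|+|\delta\om|^2\big).
\]
Apply~\eqref{eq:young} with $y=CL|\delta\om|$ and with $y=|d_2|$, noting that $|\delta\om|^q\le C|\delta\om|^2$. Then integrate over the neurons and use~\eqref{eq:sign}:
\[
\frac{\mathrm d}{\mathrm dt}\|(\delta\om,\delta u)\|_\eps^2+\int\Gamma\dd\pp+\lambda\|\alpha-\beta\|^2
\le C(1+L^q)\|\delta\om\|^2+C\Big(\|d_1\|^2+\|d_2\|^2+\frac{\|R\|^2}\lambda\Big).
\]
Gr\"onwall's lemma concludes the proof.
\end{proof}

The exponent in~\eqref{eq:stab} involves the unknown function $h$. When $D$ is small compared with $\lambda$, the left-hand side controls it.

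\begin{cor}\label{cor:closed}
Let $q=2$. There is a constant $C$, which also depends on a bound for $\|\phi\|_{L^2(\hat\rho,C^{1,1})}$, with the following property. Put $Q=C\exp(C\int_0^T(1+\|\beta\|^2)\dd t)$. If $QD<\lambda$, then the left-hand side of~\eqref{eq:stab} is at most $QD$ on $[0,T]$.
\end{cor}

\begin{proof}
We have $L\le C(\|\beta\|+\|\alpha-\beta\|)$. As long as $\int_0^t\|\alpha-\beta\|^2\le1$, the right-hand side of~\eqref{eq:stab} is therefore at most $QD$. This gives $\int_0^t\|\alpha-\beta\|^2\le QD/\lambda<1$. By continuity the integral never reaches $1$.
\end{proof}

The next estimate concerns a single time at which the outer weights are optimal.

\begin{lem}[Projection step]\label{lem:proj}
Suppose $f'(u)=h(\om)$. Let $(\xi,b,\beta)$ be any triple with $b\in I$, define $d_2$ and $R$ as above with $\eps=0$, and put $W=\|\om-\xi\|$. Then
\[
\int\Gamma\dd\pp+\lambda\|\alpha-\beta\|^2\le C\Big(\|d_2\|^2+\frac{\|R\|^2}\lambda+\|e\|_{C^{1,1}}W+\big(1+\|\tilde h\|_{C^{1,1}}^q\big)W^2\Big).
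\]
\end{lem}

\begin{proof}
Here $\Gamma=(u-b)(h(\om)-\tilde h(\xi)-d_2)$, that is,
\[
\Gamma=\big[u\,e(\om)-b\,e(\xi)\big]-b\big[e(\om)-e(\xi)\big]+(u-b)\big[\tilde h(\om)-\tilde h(\xi)-d_2\big].
\]
Integrate and use~\eqref{eq:taylor}, \eqref{eq:sign} and~\eqref{eq:young}.
\end{proof}

\subsection{Comparison of risks}

Closeness of two trajectories also controls the risk, despite the factor $1/\lambda$ in $E$.

\begin{lem}\label{lem:risk}
Let $\vartheta_t=(\xi_t,a_t)$ satisfy $\xi_0=\om_0$, $a_t\in I$ and $\|\dot\vartheta\|_\eps+\|\ddot\vartheta\|_\eps\le K$. For $t\le T$,
\[
E(\theta_t)+\int_0^t\|\dot\theta-\dot\vartheta\|_\eps^2\dd s\le\int f(a_t)\dd\pp+4K(1+T)\sup_{s\le t}\|\theta_s-\vartheta_s\|_\eps+\chi,
\]
where
\[
\chi=\frac{\|Y-F_{\vartheta_0}\|^2}{2\lambda}+\int_0^T\Big|\int\big(|\dot\xi|^2+\eps\dot a^2+f'(a)\dot a\big)\dd\pp\Big|\dd s .
\]
\end{lem}

\begin{proof}
The choice of $u_0$ gives $E(\theta_0)\le E(\vartheta_0)$. In~\eqref{eq:dissipation}, expand
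\[
\|\dot\theta\|_\eps^2=\|\dot\theta-\dot\vartheta\|_\eps^2+2\langle\dot\vartheta,\dot\theta-\dot\vartheta\rangle_\eps+\|\dot\vartheta\|_\eps^2
\]
and integrate the middle term by parts in time. The remaining terms satisfy $E(\vartheta_0)-\int_0^t\|\dot\vartheta\|_\eps^2\le\int f(a_t)\dd\pp+\chi$, by the definition of $\chi$.
\end{proof}

\section{The case $\lambda=0$ and viscous ultra-fast diffusions}\label{sec:pde}

We now construct the solutions that will serve for comparison. In this section $r>1$ is arbitrary, $\Om$ has no boundary, and $\bnu,\mu_0$ are smooth and positive. Let $\Lap=\bnu^{-1}\dv(\bnu\nabla\,\cdot)$ and
\[
Aw=\mu^{-1}\dv(\bnu U\nabla w)=U^2\Lap w+\tfrac12\nabla(U^2)\cdot\nabla w,\qquad V=U\nabla g,\qquad z=Ag .
\]
In terms of $U=\bnu/\mu$, equation~\eqref{eq:pde} reads
\begin{equation}\label{eq:U}
\partial_tU+V\cdot\nabla U=z,\qquad g-\eps z=f'(U).
\end{equation}
The first equation is equivalent to $\partial_tU=U^2\Lap g$, and also to $\partial_t\mu+\dv(\mu V)=0$.

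\begin{thm}[Well-posedness and convergence to the teacher]\label{thm:pde}
For every $\eps\ge0$, equation~\eqref{eq:pde} has a unique maximal smooth positive solution, defined on an interval $[0,T_\eps)$.
\begin{enumerate}
\item[(a)] One has $\min U_0\le U_t\le\max U_0$ and $\|\mu_t^\eps-\bar\mu\|_{L^2}\le Ce^{-ct/(1+\eps)}$, with $C,c$ independent of $\eps$.
\item[(b)] If $n=1$, then $T_\eps=\infty$ for every $\eps$.
\item[(c)] For every $n$ and $\ell$ there is $\eps_\ell\in(0,1]$ such that $T_\eps=\infty$ for $\eps\le\eps_\ell$. The functions $U,g,\partial_tU,\partial_tg$ are bounded in $H^\ell$, uniformly in $t\ge0$ and $\eps\le\eps_\ell$. Moreover
\[
\sup_{t\ge0}\Ww_2(\mu^\eps_t,\mu^0_t)\le C\eps .
\]
\end{enumerate}
\end{thm}

We use the Sobolev norms $\|w\|_j=\|(1-\Lap)^{j/2}w\|_{L^2(\bnu)}$ and the Moser inequalities~\cite[Ch.~13, \S3]{Taylor}. For a smooth differential operator $P$ of order $j\ge1$, and a function $G$ that is smooth on a fixed compact interval containing the range of $v$, these read
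\begin{gather*}
\|vw\|_j\le C\big(\|v\|_\infty\|w\|_j+\|v\|_j\|w\|_\infty\big),\qquad \|G(v)\|_j\le C(1+\|v\|_j),\\
\|P(vw)-vPw\|_0\le C\big(\|v\|_{C^1}\|w\|_{j-1}+\|v\|_j\|w\|_\infty\big).
\end{gather*}

\begin{lem}\label{lem:garding}
Let $U$ be smooth with values in a compact interval $I\subset(0,\infty)$, and let $j>n/2+2$ be even. With constants depending on $j$, $I$ and $\|U\|_{C^1}$,
\begin{align}
\langle Aw,w\rangle_j&\le-c\|w\|_{j+1}^2+C\big(\|w\|_j^2+\|w\|_{C^2}^2\|U\|_j^2\big),\label{eq:G1}\\
\|Aw\|_{j-1}&\le C\big(\|w\|_{j+1}+\|w\|_{C^2}\|U\|_j\big).\label{eq:G2}
\end{align}
With a constant depending on $j$, $I$ and $\|U\|_j$, but not on $\eps\in[0,1]$,
\begin{equation}\label{eq:G3}
\|w\|_j\le C\|w-\eps Aw\|_j .
\end{equation}
\end{lem}

\begin{proof}
The product inequality gives~\eqref{eq:G2}. Let $P=(1-\Lap)^{j/2}$, so that
\[
PAw=U^2\Lap Pw+[P,U^2]\Lap w+\tfrac12P\big(\nabla(U^2)\cdot\nabla w\big).
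\]
Pair the three terms with $Pw$. After an integration by parts, the first contributes at most $-c\|w\|_{j+1}^2+C\|w\|_j^2$. The second has $L^2$ norm at most $C(\|w\|_{j+1}+\|U\|_j\|w\|_{C^2})$. The third has $H^{-1}$ norm at most $C(\|w\|_j+\|U\|_j\|w\|_{C^1})$. Young's inequality gives~\eqref{eq:G1}.

Let $v=w-\eps Aw$. The maximum principle gives $\|w\|_\infty\le\|v\|_\infty$. By~\eqref{eq:G1}, the embedding $H^j\subset C^2$ and interpolation, $\langle Aw,w\rangle_j\le C\|w\|_0^2\le C\|v\|_j^2$. Since $\|w\|_j^2=\langle v,w\rangle_j+\eps\langle Aw,w\rangle_j$, this proves~\eqref{eq:G3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
\emph{Step 1: existence and maximum principle.}
For $\eps=0$, the function $w=1/U$ solves $\bnu\,\partial_tw=\dv(r\bnu w^{-r}\nabla w)$. By the maximum principle this equation is uniformly parabolic. The H\"older and Schauder estimates of~\cite[Chs.~III--V]{LSU}, applied on time intervals of unit length, give a unique global smooth solution $U^0$. All its derivatives are bounded on $[0,\infty)\times\Om$.

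Let $\eps>0$ and let $j>n/2+1$ be an integer. For positive $U\in H^j$, the Lax--Milgram lemma gives a unique solution of $g-\eps Ag=f'(U)$. It lies in $H^{j+1}$, by elliptic regularity applied to
\begin{equation}\label{eq:elliptic}
\Lap g=\frac{g-f'(U)}{\eps U^2}-\nabla\log U\cdot\nabla g .
\end{equation}
The maps $U\mapsto V[U]=U\nabla g$ and $U\mapsto z[U]=(g-f'(U))/\eps$ thus send $H^j$ to $H^j$. They are Lipschitz on sets where $\|U\|_j$ and $1/U$ are bounded. For $j>n/2+2$ and a short time, the iteration
\[
\partial_tU^{(i+1)}+V[U^{(i)}]\cdot\nabla U^{(i+1)}=z[U^{(i)}]
\]
is therefore bounded in $H^j$ and contracting in $H^{j-1}$. This gives local existence and uniqueness.

At a maximum of $g$ we have $z\le0$, so $\max g\le\max f'(U)$. At a maximum of $U$ it follows that $\partial_tU=(g-f'(U))/\eps\le0$. Minima are treated in the same way. This proves the bounds on $U$ in (a), and shows that $\|g\|_\infty\le C$.

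The Moser inequalities, \eqref{eq:elliptic} and interpolation give $\|g\|_{j+1}\le C\|U\|_j$, and then $\frac{\mathrm d}{\mathrm dt}\|U\|_j^2\le C\|U\|_j^2$. Here $C$ depends only on $\eps$, $j$ and $\|U\|_{C^1}+\|V\|_{C^1}$. The solution is therefore smooth, and it can be continued as long as $\|U\|_{C^1}+\|V\|_{C^1}$ stays bounded.

\emph{Step 2: exponential decay.}
Integration by parts gives $\int gz\dd\mu=-\int|V|^2\dd\mu$. Hence $\mathcal F=\int f(U)\dd\mu-f(\bar m)$ satisfies
\begin{equation}\label{eq:limitdiss}
\mathcal F'=\int f'(U)z\dd\mu=-\int\big(|V|^2+\eps z^2\big)\dd\mu .
\end{equation}
We have $\int U\dd\mu=\bar m$, and $U$ is bounded above and below. So $\mathcal F$ is comparable to $\|\mu-\bar\mu\|_{L^2}^2$ and to $\operatorname{Var}_\mu f'(U)$. By the Poincar\'e inequality,
\[
\operatorname{Var}_\mu f'(U)\le2\operatorname{Var}_\mu g+2\eps^2\int z^2\dd\mu\le-C(1+\eps)\mathcal F' .
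\]
This completes the proof of (a).

\emph{Step 3: the case $n=1$.}
Fix $\eps>0$. The function $z=(g-f'(U))/\eps$ is bounded, $(\bnu V)'=\mu z$, and $V$ vanishes where $g$ is maximal. Hence $V$ is bounded in $C^1$, and $g'=V/U$ is bounded. The equation
\[
(\partial_t+V\partial_\om)U'=-V'U'+\big(g'-f''(U)U'\big)/\eps
\]
then bounds $U'$ on bounded time intervals. This proves (b).

\emph{Step 4: a high-order estimate that is uniform in $\eps$.}
Fix an even $k\ge\max(n+6,\ell+4)$ and put $K=1+\sup_t\|U^0_t\|_{k-1}$. Let $0<\eps\le1$, and consider the maximal time interval on which $\|U\|_{k-1}\le K$. Constants may depend on $K$ but not on $\eps$. By~\eqref{eq:G3} with $j=k-2$,
\[
\|g\|_{C^2}+\|V\|_{C^1}+\|z\|_\infty\le C .
\]

Let $P=(1-\Lap)^{k/2}$ and $\mathcal N=\int f''(U)(PU)^2\dd\bnu$. This quantity is comparable to $\|U\|_k^2$, which is bounded below. We have
\[
\|[P,V\cdot\nabla]U\|_0\le C(\|U\|_k+\|V\|_k)\le C(\|U\|_k+\|g\|_{k+1}).
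\]
Applying $P$ to the transport equation in~\eqref{eq:U} therefore gives
\[
\tfrac12\mathcal N'\le\int f''(U)\,PU\,Pz\dd\bnu+C\|U\|_k\big(\|U\|_k+\|g\|_{k+1}\big).
\]
Let $\varrho=Pf'(U)-f''(U)PU$. Each term of $\varrho$ or $\nabla\varrho$ is a bounded coefficient times a product of derivatives of $U$. These derivatives have order at most $k$ and total order at most $k+1$. All factors but one are then bounded, since $k>n+3$. Thus $\|\varrho\|_1\le C\|U\|_k$. Because $f'(U)=g-\eps z$,
\[
\int f''(U)\,PU\,Pz\dd\bnu\le\langle g,Ag\rangle_k-\eps\|z\|_k^2+\|\varrho\|_1\|z\|_{k-1}.
\]
We now use~\eqref{eq:G1} and~\eqref{eq:G2} with $j=k$, together with $\|U\|_k\le C(1+\|f'(U)\|_k)\le C(1+\|g\|_k+\eps\|z\|_k)$. This yields
\[
\mathcal N'+\mathcal N+c\|g\|_{k+1}^2+2\eps\|z\|_k^2\le C\big(\|g\|_k^2+\|U\|_k^2\big)\le C\big(1+\|g\|_k^2+\eps^2\|z\|_k^2\big).
\]
The term in $\|g\|_k^2$ is absorbed by interpolation between $\|g\|_{k+1}$ and $\|g\|_0\le C$. The last term is absorbed when $\eps$ is small. Hence $\mathcal N'+\mathcal N\le C$, and $\|U\|_k\le C$ on the whole interval.

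\emph{Step 5: comparison with $\eps=0$.}
We use the classical $H^{-1}$ estimate for nonlinear diffusions. The function $v=1/U-1/U^0$ has zero mean for $\bnu$ and solves $\partial_tv=-\Lap(f'(U)-f'(U^0)+\eps z)$. With $\|v\|_*^2=\int v(-\Lap)^{-1}v\dd\bnu$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|v\|_*^2=\int v\big(f'(U)-f'(U^0)+\eps z\big)\dd\bnu\le-c\|v\|_0^2+C\eps^2 .
\]
Since $\|v\|_*\le C\|v\|_0$ and $v_0=0$, we get $\|v\|_*\le C\eps$. Interpolation with the bound of Step 4 gives $\|U-U^0\|_{k-1}\le C\eps^{1/(k+1)}$. For small $\eps$ this is at most $1/2$. Then $\|U\|_{k-1}$ never reaches $K$, and $T_\eps=\infty$.

The segment from $\mu^0_t$ to $\mu^\eps_t$ has density bounded below and flux $\bnu\nabla(-\Lap)^{-1}v$. The Benamou--Brenier formula therefore gives $\Ww_2(\mu^\eps_t,\mu^0_t)\le C\|v\|_*\le C\eps$.

Finally, \eqref{eq:G3} bounds $g$ in $H^k$, so $\partial_tU=U^2\Lap g$ is bounded in $H^{k-2}$. Applying~\eqref{eq:G3} to $(1-\eps A)\partial_tg=f''(U)\partial_tU+\eps(\partial_tA)g$ bounds $\partial_tg$ in $H^{k-4}$.
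\end{proof}

\begin{rem}[The limit depends on $\eta$]
If $\mu_0\ne\bar\mu$ and $\eps>0$, then $\mu^\eps\neq\mu^0$. Indeed, equality of the time derivatives at $t=0$ would make $z$ constant. Since $\int z\dd\mu=0$, this gives $z=0$, then $V=0$ by~\eqref{eq:limitdiss}, and $U_0$ would be constant.
\end{rem}

\section{Convergence of gradient flow}\label{sec:conv}

Given a solution of~\eqref{eq:pde}, let $X_t$ be the flow of $V$. The \emph{limit network} is $\vartheta_t=(\xi_t,a_t)$, where $\xi_t=X_t(\om_0)$ and $a_t=U_t(\xi_t)$. For every bounded measurable $w$,
\begin{equation}\label{eq:limitnet}
\dot\xi=a\nabla g(\xi),\qquad\eps\dot a=g(\xi)-f'(a),\qquad\EE\int a_t\,w(\xi_t)\dd\pp=\int w\dd\bnu .
\end{equation}
With $\beta=Bg$, the limit network itself has a defect $D$ of order $\lambda$, which is not enough for Corollary~\ref{cor:closed}. We therefore correct the outer weights and take
\begin{equation}\label{eq:corrector}
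b=a\big(1-\lambda\psi(\xi)\big).
\end{equation}
The mean of $R$ over the initial features is then $\lambda(\Phi_{\bnu}\psi-\beta)$. By~\eqref{eq:dense}, we can choose $\psi$ to make $\Phi_{\bnu}\psi-\beta$ as small as we wish.

\subsection{Convergence of VarPro to ultra-fast diffusion}

We first treat the setting of~\cite{BPV}. Here $\eta=M=N=\infty$, the feature map is arbitrary, and $\Om$ may be a convex domain with no-flux boundary conditions. The densities need not be smooth. We assume that $\bnu$ has full support and that $\mu^0$ is a narrowly continuous weak solution of the ultra-fast diffusion with $\log U$ bounded. These properties hold in~\cite{BPV,IPS}. We write $g_t=f'(U_t)$.

\begin{thm}[Rates for VarPro]\label{thm:varpro}
Let $T<\infty$ and $\lambda\to0$.
\begin{enumerate}
\item[(a)] Assume $g\in L^2(0,T;\Hh)$. If $r<2$, assume also that the outer weights are bounded on $[0,T]$ uniformly in $\lambda$. Then $\sup_{t\le T}\Ww_2(\hat\mu_t,\mu^0_t)=o(\sqrt\lambda)$, and $h\to g$ in $L^2(0,T;\Hh)$.
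\item[(b)] Assume instead that $g_t=\Kk\psi_t$ for a bounded measurable $\psi$. Then, for every $r>1$, $\sup_{t\le T}\Ww_2(\hat\mu_t,\mu^0_t)=O(\lambda)$.
\end{enumerate}
\end{thm}

\begin{proof}
In both cases $\|V_t\|_{C^{0,1}}\le C(1+\|g_t\|_\Hh^2)$ is integrable in time. A narrowly continuous solution of a continuity equation with such a velocity is transported by its flow~\cite[Prop.~8.1.8]{AGS}. Thus $\mu^0_t=(X_t)_\#\mu_0$ and~\eqref{eq:limitnet} holds. In particular $\Ww_2(\hat\mu_t,\mu^0_t)\le\|\om_t-\xi_t\|$.

(a) Let $\beta_t=Bg_t$ and $\sigma>0$. By~\eqref{eq:dense} there is a bounded measurable $\psi$ with $\int_0^T\|\Phi_{\bnu}\psi_t-\beta_t\|^2\dd t\le\sigma$. Define $b$ by~\eqref{eq:corrector}. For small $\lambda$ it takes values in $I=[\frac12\inf U,2\sup U]$. The defects are
\[
d_1=(a-b)\nabla g(\xi),\qquad d_2=f'(b)-f'(a),\qquad R=\lambda(\Phi_{\bnu}\psi-\beta),
\]
so $D\le\sigma\lambda+C_\sigma\lambda^2$. The constant $Q$ of Corollary~\ref{cor:closed} does not depend on $\sigma$. For $\sigma<1/Q$, the upper limits of $\lambda^{-1}\sup_t\|\om_t-\xi_t\|^2$ and of $\int_0^T\|\alpha-\beta\|^2$ are at most $Q\sigma$. Now let $\sigma\to0$.

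(b) Take $\beta=\Phi_{\bnu}\psi$ and define $b$ by~\eqref{eq:corrector}. Then $R=0$, $|d_1|+|d_2|\le C\lambda$ and $\|\beta_t\|\le C$. As long as $\int_0^t\|\alpha-\beta\|^q\le1$, Lemma~\ref{lem:stab} gives
\[
\|\om_t-\xi_t\|\le C\lambda,\qquad\int_0^t\|\alpha-\beta\|^2\le C\lambda .
\]
Lemma~\ref{lem:proj} applies at every time. It gives $\lambda\|\alpha-\beta\|^2\le C(\lambda^2+\lambda\|\alpha-\beta\|)$, so $\|\alpha-\beta\|\le C$. Hence $\int_0^t\|\alpha-\beta\|^q\le C\lambda<1$ for small $\lambda$, and the bounds hold up to time $T$.
\end{proof}

\begin{rem}[Comparison with~\cite{BPV}]
The hypotheses of~\cite[Sec.~5.2]{BPV} imply those of (a). Let $g^\lambda_t=f'(\mathrm d\bnu/\mathrm d\hat\mu_t)$. It is shown there that $\|\alpha_t\|\le\|g^\lambda_t\|_\Hh$, so~\eqref{eq:apriori} bounds the outer weights. At each time, a subsequence of $g_t^\lambda$ converges uniformly, and weakly in $\Hh$. Since $\hat\mu_t\to\mu^0_t$, passing to the limit in $\bnu=(f')^{-1}(g_t^\lambda)\hat\mu_t$ identifies this limit with $g_t$. Thus $g\in L^\infty(0,T;\Hh)$.
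\end{rem}

\begin{rem}[Injectivity is not enough]\label{rem:counter}
On $\Om=\RR/\mathbb Z$, let $\tau(\om)=\om-\sin(4\pi\om)/(4\pi)$, which is a homeomorphism. Take $\rho$ uniform and $\phi(\om,x)=k(\tau(\om)-x)$, where $k$ is a periodized Gaussian. Then $\phi$ is analytic and $\Phi\star$ is injective. Every $h\in\Hh$ satisfies $h'(0)=h'(\frac12)=0$, so no neuron crosses these two points. Choose smooth positive densities with $\mu_0([0,\frac12])\ne\bar\mu([0,\frac12])$. Since $\mu^0_t\to\bar\mu$, the measures $\hat\mu_t$ do not converge to $\mu_t^0$ when $t$ is large. An unconditional theorem thus needs a further hypothesis on $\phi$.
\end{rem}

\subsection{Finite timescale ratio, width and sample size}

From now on $\Om$ has no boundary. For $s>0$, let $G^s$ be the Gevrey space with Hilbert norm $\|\exp((-\Delta)^{s/2})w\|_{L^2}$.

\begin{assumption}[Feature map]\label{ass:features}
One has $\sup_x\|\phi(\cdot,x)\|_{C^{1,1}}<\infty$, and one of the following holds.
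\begin{enumerate}
\item[(A1)] $C^\infty(\Om)\subset\Hh$.
\item[(A2)] There are $s,s'>0$ such that $\sup_x\|\phi(\cdot,x)\|_{G^s}<\infty$ and $G^{s'}$ embeds continuously in $\Hh$.
\end{enumerate}
We call (A1$^+$) the stronger form $C^\infty(\Om)\subset\Kk(C^1(\Om))$ of (A1).
\end{assumption}

\paragraph{Examples}
Take $\phi(\om,x)=k(\om-x)$ on a torus, or $\phi(\om,x)=k(\om\cdot x)$ on a sphere, with $k\in C^{1,1}$. Let $\rho$ have a density bounded below on the same space. Then $\Phi^\top\alpha$ is obtained from $\alpha\rho$ by a multiplier in the Fourier or spherical harmonic basis.
\begin{itemize}
\item If the modulus of the multiplier is bounded below by a negative power of the frequency, then (A1) holds. If moreover $\rho$ and $\bnu$ are smooth and positive, $\Kk$ is a composition of bijections of $C^\infty$, so (A1$^+$) holds. Periodized Mat\'ern functions of class $C^2$ are examples.
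\item Condition (A2) holds for periodized Gaussians on the torus, with $s=1$ and $s'=3$. It holds for $k=\exp$ on the sphere, with $s=\frac12$ and $s'=2$.
\end{itemize}

\begin{thm}[Convergence to viscous ultra-fast diffusion]\label{thm:main}
Let $r\ge2$, let $\bnu$ and $\mu_0$ be smooth and positive, and let Assumption~\ref{ass:features} hold. There is $\eta_0<\infty$, depending only on $\Om,\phi,\rho,r,\bnu$ and $\mu_0$, with the following property. Let $\lambda\to0$, and let $\eta\in[\eta_0,\infty]$ and $M,N\in\mathbb N\cup\{\infty\}$ depend on $\lambda$ in any way such that
\[
\lambda^2M\to\infty\qquad\text{and}\qquad\lambda N\to\infty .
\]
\begin{enumerate}
\item[(a)] One has
\begin{equation}\label{eq:main}
\sup_{t\ge0}\Ww_2\big(\hat\mu_t,\mu_t^{1/\eta}\big)=o_\PP(1).
\end{equation}
Consequently, uniformly over $t\ge0$,
\[
\Ww_2(\hat\mu_t,\bar\mu)\le Ce^{-ct}+o_\PP(1),\qquad\Ww_2(\hat\mu_t,\mu^0_t)\le\frac C\eta+o_\PP(1).
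\]
\item[(b)] Under (A1$^+$), for every $T<\infty$,
\[
\sup_{t\le T}\|\om_t-X_t(\om_0)\|=O_\PP\Big(\lambda+\frac1{\sqrt{\lambda M}}+\frac1{\sqrt N}\Big).
\]
If in addition $M\ge\lambda^{-3}$ and $N\ge\lambda^{-2}$, the terms $o_\PP(1)$ in (a) are $O_\PP(\lambda^\gamma)$ for some $\gamma>0$.
\item[(c)] If instead $\eta\in(0,\eta_0)$ is fixed, then~\eqref{eq:main} holds with the supremum taken over $[0,T]$, for any $T<T_{1/\eta}$. It holds over $[0,\infty)$ whenever $T_{1/\eta}=\infty$, and in particular for every $\eta>0$ when $n=1$.
\end{enumerate}
\end{thm}

\begin{proof}
An index $\ell>n/2+3$, depending only on the fixed data, is chosen in Step 1 or Step 2. We set $\eta_0=1/\eps_\ell$. By Theorem~\ref{thm:pde}(c), the functions $U,g,\partial_tU,\partial_tg$ are bounded in $H^\ell$, and hence $\dot\vartheta$ and $\ddot\vartheta$ are bounded. These bounds are uniform in $t$ and $\eta$. In case (c) they hold on each $[0,T]$ with $T<T_{1/\eta}$, and constants may then depend on $\eta$ and $T$. Put
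\[
\delta_T=\sup_{t\le T}\|\theta_t-\vartheta_t\|_\eps .
\]

We first record the sampling errors. The limit neurons are i.i.d.\ and independent of the data. Let $\beta\in L^2(\rho)$ and $\psi$ be deterministic with $\lambda\|\psi\|_\infty\le\frac12$, and define $b$ by~\eqref{eq:corrector}. Computing variances and using~\eqref{eq:limitnet}, we get
\begin{equation}\label{eq:variance}
\begin{gathered}
\EE\|R\|^2\le\lambda^2\|\Phi_{\bnu}\psi-\beta\|_{L^2(\rho)}^2+\frac CM,\\
\EE\|(\tilde h-\Phi^\top\beta)(\xi)\|^2+\EE\|\nabla(\tilde h-\Phi^\top\beta)(\xi)\|^2\le\frac{C}N\|\beta\|^2_{L^2(\rho)} .
\end{gathered}
\end{equation}
By~\eqref{eq:limitdiss}, the variables averaged in the second term of $\chi$ in Lemma~\ref{lem:risk} are centred. Therefore
\begin{equation}\label{eq:chi}
\EE\chi\le C\big((\lambda M)^{-1}+TM^{-1/2}\big).
\end{equation}

\emph{Step 1: bounded times under (A1).}
By the closed graph theorem, $B:C^\infty\to L^2(\rho)$ is continuous, hence bounded for some Sobolev norm. After increasing $\ell$, we may assume that $B:H^\ell\to L^2(\rho)$ is Hilbert--Schmidt. Then $Bw(x)=\langle w,\mathsf b(x)\rangle_\ell$ for some $\mathsf b\in L^2(\rho;H^\ell)$. By the law of large numbers, with probability tending to one,
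\begin{equation}\label{eq:lln}
\|Bw\|_{L^2(\hat\rho)}\le C\|w\|_\ell\qquad\text{for all }w\in H^\ell .
\end{equation}
Let $\sigma>0$. By compactness of $B$ and~\eqref{eq:dense}, there is a bounded finite-rank operator $S:H^\ell\to C^1$ with $\|\Phi_{\bnu}Sw-Bw\|_{L^2(\rho)}\le\sigma\|w\|_\ell$. Under (A1$^+$) we may take $\sigma=0$ and $S=\Kk^{-1}$ instead. Indeed $\Kk$ is injective because $\Hh$ is dense in $C^0$, and the closed graph theorem makes $\Kk^{-1}:H^\ell\to C^1$ bounded for large $\ell$.

Use the comparison trajectory with $\beta_t=Bg_t$ and $\psi_t=Sg_t$. Then $|b-a|+|\dot b-\dot a|\le C_\sigma\lambda$. By~\eqref{eq:limitnet},
\[
|d_1|+|d_2|\le C_\sigma\lambda+|(\tilde h-g)(\xi)|+C|\nabla(\tilde h-g)(\xi)| .
\]
To bound $\|u_0-b_0\|$, apply Lemma~\ref{lem:proj} at $t=0$, where $W=0$, to the triple built in the same way from $f'(U_0)$ in place of $g_0$. Its outer weights differ from $b_0$ by at most $C_\sigma\lambda$, and its defects obey the same estimates. With~\eqref{eq:variance} we obtain
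\begin{equation}\label{eq:ED}
\EE D\le C(1+T)\Big(\sigma^2\lambda+C_\sigma\lambda^2+\frac1{\lambda M}+\frac1N\Big).
\end{equation}
On the event~\eqref{eq:lln} we have $Q\le Ce^{CT}$, independently of $\sigma$. Apply Markov's inequality and Corollary~\ref{cor:closed}, letting first $\lambda\to0$ and then $\sigma\to0$. This gives $\delta_T=o_\PP(\sqrt\lambda)$. With $\sigma=0$, it gives the first assertion of (b).

\emph{Step 2: bounded times under (A2).}
Now $g_t$ need not belong to $\Hh$. We replace Corollary~\ref{cor:closed} by an inverse inequality. In this step constants may depend on $T$.

Let $\Lambda=\log(1/\lambda)$ and $p=(n+4)/s$. Let $\Pi_y$ be the spectral projector of $\sqrt{-\Delta}$ on $[0,y]$. Split a function $w$ at the frequency $(2\Lambda)^{1/s}$, and use the embeddings $L^1\subset H^{-n/2-1}$ and $H^{n/2+3}\subset C^{1,1}$. This gives
\begin{equation}\label{eq:inverse}
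\|w\|_{C^{1,1}}\le C\big(\Lambda^p\|w\|_{L^1(\Om)}+\lambda\|w\|_{G^s}\big).
\end{equation}
Next let $\Pi=\Pi_y$ with $y=(\Lambda/8)^{1/s'}$, and take $\ell\ge n/2+3+4ps'$. Then
\[
\|\Pi w\|_\Hh\le C\lambda^{-1/8}\|w\|_\ell,\qquad\|w-\Pi w\|_{C^{1,1}}\le C\Lambda^{-4p}\|w\|_\ell .
\]

Use the comparison trajectory with $b=a$ and $\beta_t=B\Pi g_t$. Bound $\|u_0-a_0\|$ by Lemma~\ref{lem:proj}, with the dual variable $B\Pi f'(U_0)$. Since $G^s$ is a Hilbert space, $\EE\|\tilde h_t-\Pi g_t\|_{G^s}^2\le C\lambda^{-1/4}/N$. Together with~\eqref{eq:variance}, this gives
\[
\EE D+\EE\int_0^T\|\tilde h-g\|_{C^{1,1}}^2\dd t\le C\Big(\Lambda^{-8p}+\lambda^{3/4}+\frac1{\lambda M}+\frac{\lambda^{-1/4}}N\Big)\le C\Lambda^{-8p}.
\]
Set $\tau=\Lambda^{-3p}$. With probability tending to one,
\[
D\le\tau^2,\qquad\int_0^T\|\tilde h-g\|^2_{C^{1,1}}\dd t\le\tau^2,\qquad\chi\le\tau,\qquad\Ww_1(\hat\mu_0,\mu_0)\le\tau .
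\]
We work on this event and on the maximal interval $[0,t]\subset[0,T]$ where $\int_0^t\|e\|_{C^{1,1}}^2\le1$. There $\int_0^tL^2\le C$, so the left-hand side of~\eqref{eq:stab} is at most $C\tau^2$. We estimate $e$ from the identity
\begin{equation}\label{eq:e}
e(\xi)=\big[h(\xi)-h(\om)\big]+\big[f'(u)-f'(a)\big]+\eps(\dot u-\dot a)+(g-\tilde h)(\xi).
\end{equation}
We claim that each of the four terms has squared norm at most $C\tau$ in $L^2(0,t;L^1(\pp))$.
\begin{itemize}
\item For the first and the last term, the preceding bounds give $C\tau^2$.
\item For the second term, $|f'(u)-f'(a)|\le C\sqrt\Gamma+\Gamma$, so its $L^1(\pp)$ norm has time integral at most $C\tau$. This norm is also bounded at each time, because $|f'|\le C(1+f)$ and $E(\theta_t)\le E(\vartheta_0)\le C$.
\item For the third term, multiply the inequality of Lemma~\ref{lem:risk} by $\eps$. By convexity of $f$,
\[
\eps^2\int_0^t\|\dot u-\dot a\|^2\le\eps\int\big(f(a_t)-f(u_t)\big)\dd\pp+C\tau\le C\eps\|u_t-a_t\|+C\tau\le C\tau .
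\]
\end{itemize}
At each time, the density of $\mu^\eps=X_\#\mu_0$ is bounded below and $X$ is Lipschitz. Hence
\[
\|e\|_{L^1(\Om)}\le C\|e(\xi)\|_{L^1(\pp)}+C\|e\|_{C^{1,1}}\Ww_1(\hat\mu_0,\mu_0),
\]
and~\eqref{eq:e} yields $\int_0^t\|e\|^2_{L^1(\Om)}\le C\tau$. Moreover $\|e\|_{G^s}\le C\|\alpha-\beta\|$. By~\eqref{eq:inverse},
\[
\int_0^t\|e\|^2_{C^{1,1}}\le C\big(\Lambda^{2p}\tau+\lambda\tau^2\big)\le C\Lambda^{-p}.
\]
This is less than $1$ for small $\lambda$, so $t=T$. Thus $\delta_T\le C\tau$ with probability tending to one.

Under either hypothesis we have shown that $\delta_T=o_\PP(1)$. Since $X_t$ is $Ce^{Ct}$-Lipschitz,
\begin{equation}\label{eq:short}
\sup_{t\le T}\Ww_2(\hat\mu_t,\mu^\eps_t)\le\delta_T+Ce^{CT}\Ww_2(\hat\mu_0,\mu_0),
\end{equation}
which is $o_\PP(1)$ for fixed $T$.

\emph{Step 3: large times.}
Let $\nu_t=(\om_t)_\#(u_t\pp)$. On the event $\chi\le1$ we have $E(\theta_t)\le C$ for all $t\ge0$. So $\nu_t$ has bounded total variation, and $\|\Phi\star(\nu_t-\bnu)\|^2_{L^2(\hat\rho)}\le C\lambda$.

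Let $\kappa(\om,\om')=\int\phi(\om,x)\phi(\om',x)\dd\rho(x)$ and let $\hat\kappa$ be its empirical version. Both kernels are uniformly Lipschitz, and $\EE\|\hat\kappa-\kappa\|_{L^2}^2\le C/N$. Hence $\|\hat\kappa-\kappa\|_\infty=O_\PP(N^{-c})$, and
\[
\sup_{t\ge0}\ \sup_{\|w\|_\Hh\le1}\Big|\int w\dd(\nu_t-\bnu)\Big|^2=\sup_{t\ge0}\|\Phi\star(\nu_t-\bnu)\|_{L^2(\rho)}^2\le C\lambda+C\|\hat\kappa-\kappa\|_\infty=O_\PP(\lambda^c).
\]
Let $\|\cdot\|_{\rm BL}$ be the norm dual to $C^{0,1}$, and put $\zeta=\sup_{t\ge0}\|\nu_t-\bnu\|_{\rm BL}$. The unit ball of $C^{0,1}$ is compact in $C^0$, where $\Hh$ is dense. Therefore $\zeta=o_\PP(1)$. Under (A1), each function in this ball is uniformly within $y\in(0,1)$ of a function of $\Hh$-norm at most $Cy^{-\ell}$. In that case $\zeta=O_\PP(\lambda^c)$, with a smaller $c$.

For $t\ge T$, the convexity of $f$ at $\bar m$ and the monotonicity of $E$ give
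\begin{equation}\label{eq:bregman}
c\|u_t-\bar m\|^2\le\int\big(f(u_t)-f(\bar m)-f'(\bar m)(u_t-\bar m)\big)\dd\pp\le E(\theta_T)-f(\bar m)+C\zeta .
\end{equation}
By Lemma~\ref{lem:risk} and the decay of $\mathcal F$ in Theorem~\ref{thm:pde},
\[
E(\theta_T)-f(\bar m)\le Ce^{-cT}+C(1+T)\delta_T+\chi+O_\PP(M^{-1/2}).
\]
We also have $\bar m\|\hat\mu_t-\bar\mu\|_{\rm BL}\le\|u_t-\bar m\|_{L^1(\pp)}+\zeta$ and $\Ww_2(\hat\mu_t,\bar\mu)^2\le C\|\hat\mu_t-\bar\mu\|_{\rm BL}$. Using Theorem~\ref{thm:pde}(a) once more, we conclude that
\begin{equation}\label{eq:long}
\sup_{t\ge T}\Ww_2(\hat\mu_t,\mu^\eps_t)^4\le Ce^{-cT}+C\big((1+T)\delta_T+\chi+\zeta\big)+O_\PP(M^{-1/2}).
\end{equation}
The constants in the term $Ce^{-cT}$ do not depend on $T$, even in case (c).

In~\eqref{eq:short} and~\eqref{eq:long}, let first $\lambda\to0$ and then $T\to\infty$. This proves~\eqref{eq:main} and (c). The two consequences in (a) follow from Theorem~\ref{thm:pde}.

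For the last assertion of (b), take $\sigma=0$ and $T=c_0\log(1/\lambda)$. By~\eqref{eq:ED}, $\EE D\le C(1+T)\lambda^2$, while $Q\le C\lambda^{-Cc_0}$. For small $c_0>0$, Corollary~\ref{cor:closed} gives $\delta_T=O_\PP(\sqrt\lambda)$. By~\eqref{eq:chi}, after decreasing $c_0$ if needed, every term in~\eqref{eq:short} and~\eqref{eq:long} is $O_\PP$ of a positive power of $\lambda$.
\end{proof}

\begin{rem}[Equal learning rates]
Let $r=2$ and $s>0$. Dividing the outer weights by $s$ and multiplying time by $s^2$ turns~\eqref{eq:flow} with target $sY$ and $\eta=1$ into~\eqref{eq:flow} with target $Y$ and $\eta=s^{-2}$. Theorem~\ref{thm:main} therefore covers ordinary gradient flow, with a single learning rate, once the target is multiplied by a constant $s\le\eta_0^{-1/2}$. This constant does not depend on $\lambda$, $M$ or $N$.
\end{rem}

\begin{rem}[Exponents $1<r<2$]\label{rem:smallr}
Two unconditional statements remain true for these exponents and smooth positive densities. First, under (A1$^+$) the function $\psi_t=\Kk^{-1}g_t$ is bounded, so Theorem~\ref{thm:varpro}(b) applies to the mean-field VarPro flow.

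Second, under (A1), the limit~\eqref{eq:main} holds for each fixed finite $\eta$ with $T_{1/\eta}=\infty$. Indeed, in Step 1, Lemma~\ref{lem:proj} bounds $\|\alpha_0\|$, and hence $|u_0|$, with probability tending to one. Since $uf'(u)\ge0$, we have $|u_t|\le|u_0|+\eta\int_0^t\|h\|_\infty$. This is bounded as long as $\int_0^t\|\alpha-\beta\|^2\le1$, so the proof of Corollary~\ref{cor:closed} runs with $q=2$. In~\eqref{eq:bregman}, the left-hand side becomes $c\int\min(|u_t-\bar m|^2,|u_t-\bar m|^r)\dd\pp$, which still controls $\|u_t-\bar m\|_{L^1(\pp)}$.
\end{rem}

\section*{Conclusion}

Feature learning by nonlinear diffusion does not require an infinite separation of timescales. After one projection of the outer layer, gradient flow with a fixed, sufficiently large ratio of learning rates follows the viscous equation~\eqref{eq:pde} at all times. It approaches the teacher distribution at a linear rate, up to an error that vanishes with the regularization. The width and the sample size are polynomial in $1/\lambda$, with exponents that do not depend on the dimension, and no regularity of the trained network is assumed.

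Several questions are not settled here.
\begin{itemize}
\item For $n\ge2$ and large $\eps$, we do not know whether smooth solutions of~\eqref{eq:pde} are global. By Theorem~\ref{thm:main}(c), this is the only obstacle to removing $\eta_0$.
\item We use the initial projection step. Starting from $u_0=0$ would require an analysis of the first, unregularized phase of training.
\item ReLU features, which are not $C^{1,1}$, and teachers that change sign are not covered.
\end{itemize}

\end{document}
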